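# MINIMAX BOUNDS FOR SPECTRAL DENSITY ESTIMATION FROM A FIXED SET OF OBSERVATION TIMES

Claude

*Autonomous unpublished manuscript*

**Abstract:** A stationary process on the real line is observed at finitely many fixed times, and its spectral density is to be estimated at a point. The covariance function is assumed to have bounded variation and a nonincreasing integrable envelope, and the fourth cumulants are assumed summable. We give a regularized estimator in closed form and bound its mean squared error by $C\tau_*^2$, where $\tau_*$ is computed from the numbers of pairs of observations at each lag. No condition is placed on the times. When the number of observations per unit time is bounded, no estimator has a worst-case error of smaller order over a band of frequencies, so $\tau_*^2$ is the minimax rate of the given design. The bound sharpens that of Huang, Hsing, and Cressie (2011), and for power-law envelopes it yields exact rates under Poisson and beta-jittered sampling. A version that needs no tuning loses a logarithmic factor in probability. For Gaussian data with arbitrary clusters, a second estimator is minimax up to the squared logarithm of the smallest spacing.

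**Key words and phrases:** Aliasing, irregular sampling, minimax risk, regularized inverse problem, slotting, stationary process.

## 1. Introduction

Let $X=\{X(t),t\in\mathbb R\}$ be a real, mean-zero, second-order stationary process whose covariance function $R$ is continuous and integrable. Its one-sided spectral density $f$ satisfies

$$R(u)=\int_0^\infty \cos(\omega u)f(\omega)\,d\omega,\qquad f(\omega)=\frac2\pi\int_0^\infty \cos(\omega u)R(u)\,du. \tag{1.1}$$

The data are $X_i=X(t_i)$, where $t_1<\dots<t_N$ and $N\ge2$. We call the set of times the design, and the positive differences $t_j-t_i$ its lags. The question studied here is how accurately a given design allows $f(\omega)$ to be estimated.

Huang, Hsing, and Cressie (2011), hereafter HHC, round the times to a grid of spacing $\pi/\nu$ and fit $f$ to the products $X_iX_j$ under a roughness penalty. They treat linear processes with $|R(u)|\le Cu^{-\alpha-1}$, $\alpha>2$, and $\int|R'|<\infty$. They also require each of the first $\zeta N$ grid lags to be represented by at least $\delta N$ pairs. If boundedly many times are rounded to each grid point, their Theorems 3 and 5 and Corollary 4 give

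$$\operatorname{MSE}\le C\big[(\nu/N)^{4/5}+\nu^{-2}\big],\qquad \omega\in[0,\nu]. \tag{1.2}$$

The right side is never of smaller order than $N^{-4/7}$. Moreover, the condition on pairs keeps $\nu$ bounded unless the sampling rate diverges.

Related bounds for fixed designs contain a similar discretization term. Srivastava and Sengupta (2010) study regular grids of shrinking spacing. Yang and Zhu (2015) add a parametric tail to the HHC estimator, and their bound retains both terms of (1.2). Kartsioukas, Stoev, and Hsing (2023), whose work is closest to ours, analyze a lag-window estimator at irregular sites whose mesh tends to zero, and prove minimax optimality on regular grids. Geoga and Beckman (2025) use quadrature weights to reduce aliasing bias.

Random sampling can avoid aliasing at a fixed sampling rate; see Shapiro and Silverman (1960), Masry (1978a, b), and Lii and Masry (1994). For Poisson sampling, Masry (1978a) obtains the rate $N^{-2q/(2q+1)}$ when $|u|^qR(u)$ is integrable for an integer $q$. These results average over the times and do not describe the design that was actually used. For independent replicates of a vector with Toeplitz covariance, Eldar et al. (2020) and Cheng and Chen (2026) measure an observation pattern by a sum of reciprocal pair counts. A regularized sum of that kind is central below.

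In this paper we attach a number $\tau_*$ to each design. It is the finest dyadic bin width at which the regularized reciprocal counts of the binned lags add up to at most one. Under conditions on $X$ weaker than those of HHC, we show that mean squared error $C\tau_*^2$ is attainable for every design and at every frequency. We prove a matching lower bound, at the worst frequency of any fixed band, for every design with a bounded number of observations per unit time. We know of no earlier result that expresses this minimax risk in terms of an irregular design.

Section 2 defines the estimator and $\tau_*$. Section 3 gives the upper and lower bounds, a version of the estimator that needs no tuning, and the resulting rates for several sampling schemes. Section 4 treats Gaussian data with arbitrary clusters. Section 5 discusses the scope of the results, and the Appendix contains the proofs.

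## 2. Methodology

Fix a nonincreasing integrable function $B:[0,\infty)\to(0,\infty)$, which will be an envelope for $|R|$. To keep crowded stretches of the record from dominating, let $w_i$ be the reciprocal of the number of observation times in the cell $[l,l+1)$, $l\in\mathbb Z$, that contains $t_i$. These are the cell-declustering weights of geostatistics (Journel (1983)).

For $\tau\in\mathcal T\equiv\{1,1/2,1/4,\dots\}$, divide the lag axis into slots $J_k=((k-1)\tau,k\tau]$, $k\ge1$. Grouping products by lag is the slotting method of Gaster and Roberts (1975) and Edelson and Krolik (1988). Put $L_k=\{(i,j):t_j-t_i\in J_k\}$ and

$$N_k=|L_k|,\qquad n_k=\sum_{(i,j)\in L_k}w_iw_j,\qquad S_k=\sum_{(i,j)\in L_k}w_iw_jX_iX_j,\qquad B_k=B(k\tau).$$

By (1.1), a function of the lag that equals $r_k$ on $J_k$ corresponds to $g=\sum_k r_k\phi_k$, where

$$\phi_k(\omega)=\frac2\pi\int_{J_k}\cos(\omega u)\,du .$$

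Following the inverse-problem formulation of HHC, we choose $g$ to minimize

$$\sum_{k\ge1}\sum_{(i,j)\in L_k}w_iw_j(X_iX_j-r_k)^2+\sum_{k\ge1}\frac{r_k^2}{B_k}. \tag{2.1}$$

The problem separates over $k$, and its solution is the finite sum

$$\hat f_\tau(\omega)=\sum_{k\ge1}\frac{\phi_k(\omega)}{n_k+1/B_k}\,S_k,\qquad\omega\ge0. \tag{2.2}$$

This has the form of the HHC estimator with $\nu=\pi/\tau$, except that $1/B_k$ replaces their term $2(k\pi)^2\lambda$. If $B(u)=(1+u)^{-2m}$ for an integer $m\ge1$, Parseval's identity shows that the penalty in (2.1) is equivalent to $\tau^{-1}\int_0^\infty\{g^2+(g^{(m)})^2\}$. Thus Sobolev penalties of every order are included. Negative values of (2.2) can be set to zero without increasing the error.

The slot width is determined by the design. Define

$$\Phi(\tau)=\sum_{k\ge1}\frac1{n_k+1/B_k},\qquad \tau_*=\min\{\tau\in\mathcal T:\Phi(\tau)\le1\}, \tag{2.3}$$

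with $\tau_*=1$ if the set is empty. The minimum exists because the empty slots make $\Phi(\tau)\to\infty$ as $\tau\to0$. Our estimator is $\hat f\equiv\hat f_{\tau_*}$.

We write $\Psi$ and $\tau_0$ for the quantities in (2.3) with $N_k$ in place of $n_k$. Finally, $\rho$ is the largest number of observation times in an interval $[x,x+1)$, and $\Delta=\min\{1,\min_i(t_{i+1}-t_i)\}$.

## 3. Irregularly Spaced Data

Sections 3.1 and 3.2 give the upper and lower bounds. Section 3.3 removes the need to know $B$, and Section 3.4 evaluates the bounds for particular designs.

### 3.1. The mean squared error of the estimator

Fix $V>0$ and $\kappa\ge0$. We use the following conditions.

(A1) $|R(u)|\le B(u)$ for all $u\ge0$.

(A2) $R$ is continuous, and its total variation on $[0,\infty)$ is at most $V$.

(A3) $X$ has finite fourth moments and, for all $s,t$,

$$\sum_{l,l'\in\mathbb Z}\ \sup_{u\in[l,l+1),\,v\in[l',l'+1)}\big|\operatorname{cum}(X(s),X(t),X(u),X(v))\big|\le\kappa .$$

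Let $\mathcal R$ be the set of covariance functions satisfying (A1) and (A2), and let $\mathcal P$ be the set of processes satisfying all three conditions. Gaussian processes satisfy (A3) with $\kappa=0$. The letters $c$ and $C$ denote positive constants that may change from line to line. Unless otherwise stated they depend only on $B$, $V$, and $\kappa$. In particular, they do not depend on the design.

**Remark.** Every process covered by Theorem 3 or Theorem 5 of HHC belongs to such a class, with $B(u)=C(1+u)^{-\alpha-1}$. Their (3.7), (3.10), and (C2) give (A1) and (A2). To check (A3), write their process as $X(t)=\int a(t-x)\,dZ(x)$. One term of their (3.9) gives $|a(u)a(u+t)|\le CB(|t|)$ for all $u,t$. Fixing $u$ with $a(u)\ne0$ shows that

$$K_a\equiv\sup_x\sum_{l}\sup_{v\in[l,l+1)}|a(v-x)|<\infty .$$

The cumulant in (A3) equals $\mu_4\int a(s-x)a(t-x)a(u-x)a(v-x)\,dx$, with $\mu_4$ as in their (3.5). Hence (A3) holds with $\kappa=\mu_4K_a^2\int a^2$.

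**Theorem 1.** *Assume* (A1)–(A3)*, and let $\Gamma=\{3B(0)+2\int_0^\infty B\}^2+\kappa$. For every design, every $\tau\in\mathcal T$, and every $\omega\ge0$,*

$$\operatorname{var}(\hat f_\tau(\omega))\le\Gamma\tau^2\Phi(\tau),\qquad |\operatorname{bias}(\hat f_\tau(\omega))|\le\tau\,[V+\Phi(\tau)]. \tag{3.1}$$

*Consequently,*

$$\mathcal U\equiv\sup_{\omega\ge0}\ \sup_{X\in\mathcal P}\operatorname{MSE}(\hat f(\omega))\le C\tau_*^2. \tag{3.2}$$

The discretization error $V\tau_*$ is governed by the spacing of the lags, which can be far smaller than the spacing of the times.

### 3.2. A lower bound for all estimators

For a given design, define

$$\mathcal M(\omega)=\inf_{\bar f}\ \sup_{R\in\mathcal R}\ \mathbb E_R[\bar f-f(\omega)]^2 ,$$

where $\bar f$ ranges over all measurable functions of the data and $\mathbb E_R$ refers to the Gaussian process with covariance $R$. From now on, $\Omega$ is either $\{0\}$ or a compact subinterval of $[0,\infty)$ of positive length, and $\mathcal M_\Omega=\sup_{\omega\in\Omega}\mathcal M(\omega)$. The corresponding minimax risk over the larger class $\mathcal P$ lies between $\mathcal M_\Omega$ and $\mathcal U$.

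**Theorem 2.** *There is a constant $c>0$, depending only on $B$, $V$, and $\Omega$, such that $\mathcal M_\Omega\ge c\tau_0^2$ for every design.*

The two theorems together give our main conclusion.

**Corollary 3.** *For every design,*

$$c\rho^{-4}\tau_*^2\le\mathcal M_\Omega\le\mathcal U\le C\tau_*^2, \tag{3.3}$$

*where $c$ may depend on $\Omega$. Along any sequence of designs with bounded $\rho$, the minimax risk is therefore of exact order $\tau_*^2$ and is attained by $\hat f$. For such a sequence, the risk tends to zero if and only if the number of pairs with lag in $I$ tends to infinity for every nonempty open interval $I\subset(0,\infty)$.*

The last assertion is a fixed-design counterpart of the condition for alias-free random sampling in Masry (1978b).

### 3.3. Choosing the smoothing from the data

The estimator $\hat f$ uses $B$. We now give one that uses none of $B$, $V$, and $\kappa$.

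For a given $\tau$, group the slots by their counts, setting $G_l=\{k:2^l\le n_k<2^{l+1}\}$ for $l\ge0$. From $G_l$ retain the $2^{l+2}$ smallest indices, or all of them if there are fewer. Let $\mathcal K$ be the set of all retained indices, and put

$$\check f_\tau(\omega)=\sum_{k\in\mathcal K}\phi_k(\omega)S_k/n_k .$$

We combine the slot widths by a variant of the method of Lepski (1990). Let $\lambda=(\log N)^2$ and $j_N=\lceil2\log_2N\rceil$. Start from $\tilde f_0(\omega)=\check f_1(\omega)$. For $j=1,\dots,j_N$, let $\tilde f_j(\omega)$ be the point closest to $\check f_{2^{-j}}(\omega)$ in the interval

$$[\tilde f_{j-1}(\omega)-\lambda2^{-j},\ \tilde f_{j-1}(\omega)+\lambda2^{-j}].$$

The final estimator is $\tilde f=\tilde f_{j_N}$.

**Theorem 4.** *Assume* (A1)–(A3) *for some $B$, $V$, and $\kappa$, and compute $\tau_*$ from this $B$. For every design and every $\omega\ge0$,*

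$$\mathbb P\big\{|\tilde f(\omega)-f(\omega)|>C(\log N)^2\tau_*\big\}\le C(\log N)^{-2}.$$

*If $X$ is Gaussian, then also $\operatorname{MSE}(\tilde f(\omega))\le C(\log N)^4\tau_*^2$.*

Thus a single estimator adapts to all envelopes at once. We have not tried to optimize the power of the logarithm.

### 3.4. Comparisons with existing bounds

In this subsection $B$ is a constant multiple of $(1+u)^{-\alpha-1}$, with any $\alpha>0$. Constants in lower bounds may depend on $\Omega$. We begin with the designs considered by HHC.

**Corollary 5.** *Let $1\le\nu\le N$, and round each time to the nearest multiple of $\pi/\nu$, breaking ties downward. Suppose that at most $\bar\rho$ times are rounded to the same point, and that at least $\delta N$ pairs have rounded lag $l\pi/\nu$ for each $1\le l\le\zeta N$. Then*

$$\mathcal U\le C\big[(\nu/N)^{2\alpha/(2\alpha+1)}+\nu^{-2}\big], \tag{3.4}$$

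*where $C$ also depends on $\bar\rho$, $\delta$, and $\zeta$. For the design $t_i=i\pi/\nu$, the risk $\mathcal M_\Omega$ is at least a constant multiple of the right side.*

The exponent in (3.4) exceeds $4/5$ for every $\alpha>2$, which is the whole range allowed in (1.2). On a complete grid, this exponent agrees with that of Kartsioukas, Stoev, and Hsing (2023).

The larger gain is for designs that (1.2) does not reach. Pairs with rounded lag $l\pi/\nu$, $l\le\nu$, are within $2\pi$ of each other, and there are $O(\rho N)$ such pairs. When $\rho$ is bounded, the condition on pairs therefore forces $\nu=O(1)$, and (1.2) does not give consistency. Corollary 3 gives the exact order for every such design.

Next, let the times be random and independent of $X$, and compute $\mathcal M_\Omega$ and $\mathcal U$ conditionally on them. The least favorable process may thus depend on the realized design. We write $Y\asymp_P y$ when both $Y/y$ and $y/Y$ are bounded in probability.

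**Corollary 6.** (i) *Let the times form a Poisson process of intensity $\mu$ on $[0,T)$, where $T$ is an integer and $\mu$ may vary with $T$. If $Q=T\min(1,\mu^2)\to\infty$, then*

$$\mathcal M_\Omega\asymp_P\mathcal U\asymp_P Q^{-2\alpha/(2\alpha+1)}.$$

(ii) *Let $t_i=i-1+U_i$, where the $U_i$ are independent $\operatorname{Beta}(\beta,\beta)$ variables and $\beta\ge1$ is fixed. Then, as $N\to\infty$,*

$$\mathcal M_\Omega\asymp_P\mathcal U\asymp_P N^{-2\alpha/(2\alpha+1)}+N^{-1/\beta}.$$

For fixed $\mu$, the exponent in (i) is that of Masry (1978a). Here it holds conditionally on the times, is shown to be optimal, and extends to sparse and dense sampling. In (ii) the rate changes at $\beta=1+1/(2\alpha)$. Beyond that value the shortage of close pairs determines the risk, and faster decay of $R$ does not help.

## 4. Clustered Data

The two sides of (3.3) separate when $\rho$ is large. For Gaussian data, most of this gap can be closed by letting the weight of each product $X_iX_j$ solve a regularized problem of its own.

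For an even function $r$, write $\Sigma[r]=\{r(t_i-t_j)\}_{i,j=1}^N$, and let $\Lambda(u)=\max(1-|u|,0)$. Fix an integer $\ell\ge0$, and let $\rho_\ell$ be the largest number of times in an interval $[x,x+2^{-\ell})$. Define

$$D=\ell+\rho_\ell,\qquad r_\ell(u)=\sum_{j=0}^{\ell}\Lambda(2^ju)^2,\qquad W=\Sigma[r_\ell]+\rho_\ell I .$$

We show in Lemma A.5 that a constant multiple of $W$ dominates every covariance matrix of the model, while a constant multiple of $W/D$ belongs to the model.

Let $f_R$ be the spectral density of $R$. Let $A_\omega$ minimize, over symmetric matrices $A$, the strictly convex and coercive criterion

$$\sup_{R\in\mathcal R}\big[\operatorname{tr}(A\Sigma[R])-f_R(\omega)\big]^2+\operatorname{tr}(AWAW). \tag{4.1}$$

With $\mathbf X=(X_1,\dots,X_N)^T$, the estimator is $f^\dagger(\omega)=\mathbf X^TA_\omega\mathbf X$. Writing $\|\cdot\|_F$ for the Frobenius norm, define

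$$m(\omega)=\sup\big\{f_{R_1}(\omega)-f_{R_2}(\omega):R_1,R_2\in\mathcal R,\ \|W^{-1/2}\Sigma[R_1-R_2]W^{-1/2}\|_F\le1\big\}.$$

**Theorem 7.** *For Gaussian data, every design, every $\ell\ge0$, and every $\omega\ge0$,*

$$cD^{-2}m(\omega)^2\le\mathcal M(\omega)\le\sup_{R\in\mathcal R}\mathbb E_R[f^\dagger(\omega)-f(\omega)]^2\le Cm(\omega)^2 .$$

The choice $\ell=\lceil\log_2(1/\Delta)\rceil$ gives $D\le2+\log_2(1/\Delta)$. Hence $f^\dagger$ is minimax up to a factor $O(\log^2N)$ whenever the spacings are bounded below by a power of $1/N$. If $\rho$ is bounded, the choice $\ell=0$ makes $f^\dagger$ minimax up to a constant at each frequency separately.

The duality between a modulus such as $m(\omega)$ and a near-optimal estimator is due to Donoho (1994). Quadratic estimators obtained by convex programming, under a dominating covariance matrix, appear in Juditsky and Nemirovski (2016). The additional ingredient here is the construction of $W$.

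## 5. Discussion and Conclusions

The lower bounds concern the class $\mathcal R$, which contains covariance functions with a narrow peak at the origin. Smaller classes, such as those with a uniform bound on $R'$ or with the constants in condition (3.9) of HHC held fixed, may have smaller minimax risk. We do not claim that $\tau_*^2$ is the minimax rate for every design with large $\rho$, and we do not know whether the factor $D^2$ in Theorem 7 can be removed. Criterion (4.1) involves a supremum over an infinite-dimensional set, and we have not studied its computation.

In summary, under (A1)–(A3), the estimator $\hat f$

1. has a closed form and an explicit error bound for every set of observation times;
2. attains the minimax order over a band of frequencies for each design with a bounded number of observations per unit time;
3. has a version without tuning parameters that loses only a logarithmic factor, in probability in general and in mean square for Gaussian data.

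## Appendix

We write $\mathcal Fr(\xi)=\int r(u)e^{-i\xi u}du$, so that $f_R=\mathcal FR/\pi$. Direct integration gives

$$\mathcal F\Lambda(\xi)=\Big(\frac{\sin(\xi/2)}{\xi/2}\Big)^2,\qquad q(\xi)\equiv\mathcal F(\Lambda^2)(\xi)=\frac4{\xi^2}\Big(1-\frac{\sin\xi}{\xi}\Big)\ge\frac c{1+\xi^2}. \tag{A.1}$$

The symbol $\preceq$ denotes the order of nonnegative definite matrices. For symmetric $H$, the quantity $\operatorname{tr}(P_1HP_2H)$ is nondecreasing in each of $P_1,P_2\succeq0$.

**Lemma A.1.** *For every design and every $\tau\in\mathcal T$:*

(i) $\tau\Phi(\tau)\le\int_0^\infty B$*, and $\Phi(2\tau)\le\Phi(\tau)/2$ if $\tau<1$;*

(ii) $\tau_*\le2\tau\max\{1,\Phi(\tau)\}$;

(iii) $\tau_0\le\tau_*\le2\rho^2\tau_0$;

(iv) $\tau_0\ge c\max(N^{-2},\Delta)$.

**Proof.** (i) The $k$th term of $\Phi(\tau)$ is at most $B(k\tau)$, which gives the first bound. The $k$th slot of width $2\tau$ is the union of $J_{2k-1}$ and $J_{2k}$. Its count is at least each of theirs, and its value of $B$ is at most each of theirs. Its term is therefore at most the average of their two terms.

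(ii) Let $l\ge0$ be the least integer with $2^l\ge\Phi(\tau)$. If $2^l\tau\le1$, then $\Phi(2^l\tau)\le1$ by (i). Otherwise $\tau_*\le1<2^l\tau$. In both cases $\tau_*\le2^l\tau$.

(iii) Since $\rho^{-2}N_k\le n_k\le N_k$, we have $\Psi\le\Phi\le\rho^2\Psi$. This gives $\tau_0\le\tau_*$. The other inequality is trivial if $\tau_0=1$, and otherwise follows from (ii) with $\tau=\tau_0$.

(iv) An empty slot in $(0,1]$ contributes at least $B(1)$ to $\Psi(\tau)$. The number of such slots is at least $1/\tau-N^2$, and also at least $\Delta/\tau-1$. Thus $\Psi(\tau)\le1$ implies both $1/\tau\le N^2+1/B(1)$ and $\Delta/\tau\le1+1/B(1)$. ∎

**Lemma A.2.** *Assume* (A1)–(A3)*. Let $b_k\in[0,1]$ be nonrandom, with $b_k=0$ when $n_k=0$, and let $\hat g(\omega)=\sum_{n_k>0}b_k\phi_k(\omega)S_k/n_k$. Then*

$$|\mathbb E\hat g(\omega)-f(\omega)|\le\tau\Big[V+\sum_{k\ge1}(1-b_k)B_k\Big],\qquad \operatorname{var}(\hat g(\omega))\le\Gamma\tau^2\sum_{n_k>0}\frac{b_k^2}{n_k}.$$

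**Proof.** Let $v_k$ be the variation of $R$ on the closure of $J_k$, so that $\sum v_k\le V$. If $n_k>0$, then $\bar R_k=\mathbb ES_k/n_k$ is a weighted average of values of $R$ on $J_k$. Set $\bar R_k=0$ otherwise. For $u\in J_k$ we have $|R(u)|\le v_k+|R(k\tau)|\le v_k+B_k$, and hence

$$|b_k\bar R_k-R(u)|\le b_k|\bar R_k-R(u)|+(1-b_k)|R(u)|\le v_k+(1-b_k)B_k .$$

The bias equals $(2/\pi)\sum_k\int_{J_k}\{b_k\bar R_k-R(u)\}\cos(\omega u)\,du$, and the first bound follows.

For a pair $p=(i,j)$ with $i<j$, put $w_p=w_iw_j$ and $Y_p=X_iX_j$. If $p'=(i',j')$, then

$$\operatorname{cov}(Y_p,Y_{p'})=R(t_i-t_{i'})R(t_j-t_{j'})+R(t_i-t_{j'})R(t_j-t_{i'})+\operatorname{cum}(X_i,X_j,X_{i'},X_{j'}).$$

The weights in each cell add up to at most one, so for every $i$,

$$\sum_{i'}w_{i'}|R(t_i-t_{i'})|\le B(0)+2\sum_{l\ge0}B(l)\le3B(0)+2\int_0^\infty B .$$

Together with (A3), this yields $\sum_{p'}w_{p'}|\operatorname{cov}(Y_p,Y_{p'})|\le\Gamma$ for every $p$.

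Now $\hat g(\omega)=\sum_pw_pa_pY_p$, where $a_p=b_k\phi_k(\omega)/n_k$ for $p\in L_k$. Using $|a_pa_{p'}|\le(a_p^2+a_{p'}^2)/2$ and $|\phi_k|\le\tau$, we obtain

$$\operatorname{var}(\hat g(\omega))\le\Gamma\sum_pw_pa_p^2\le\Gamma\tau^2\sum_{n_k>0}b_k^2/n_k .\qquad∎$$

**Proof of Theorem 1.** Apply Lemma A.2 with $b_k=n_k/(n_k+1/B_k)$. Then $(1-b_k)B_k$ equals the $k$th term of $\Phi(\tau)$, and $b_k^2/n_k$ is at most that term. This proves (3.1). By (2.3) and Lemma A.1(i), $\Phi(\tau_*)\le\max(1,\int_0^\infty B)$, and (3.2) follows. ∎

All lower bounds use the following form of Le Cam's two-point argument.

**Lemma A.3.** *Let $R_1,R_2\in\mathcal R$, and suppose that $\Sigma[R_1],\Sigma[R_2]\succeq P$ for a positive definite matrix $P$. Put $d=\|P^{-1/2}\Sigma[R_1-R_2]P^{-1/2}\|_F$. Then*

$$\mathcal M(\omega)\ge\tfrac18e^{-d^2/2}\,[f_{R_1}(\omega)-f_{R_2}(\omega)]^2 .$$

**Proof.** Let $p_1,p_2$ be the two Gaussian densities of the data, and let $H=\Sigma[R_1-R_2]$. The two Kullback–Leibler divergences between them add up to

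$$\tfrac12\operatorname{tr}\big(\Sigma[R_1]^{-1}H\,\Sigma[R_2]^{-1}H\big)\le d^2/2 .$$

The inequality $\int\min(p_1,p_2)\ge\frac12\exp\{-\mathrm{KL}(p_1,p_2)\}$ (Tsybakov (2009, Lemma 2.6)) gives $\int\min(p_1,p_2)\ge\frac12e^{-d^2/2}$. Since $(x-a)^2+(x-b)^2\ge(a-b)^2/2$, the average of the two risks of any estimator is at least $\frac14[f_{R_1}(\omega)-f_{R_2}(\omega)]^2\int\min(p_1,p_2)$. ∎

**Proof of Theorem 2.** Take $\tau=\tau_0/2$, so that $\Psi(\tau)>1$, and define

$$\theta_k=\frac1{\Psi(\tau)\,(N_k+1/B_k)} .$$

Then

$$\sum_k\theta_k=1,\qquad\theta_k\le B_k,\qquad\sum_kN_k\theta_k^2\le\sum_k\theta_k=1. \tag{A.2}$$

Let $u_k=(k-\frac12)\tau$. The average of $|\cos(\omega u)|$ over $\omega\in\Omega$ is at least some $c_\Omega>0$, uniformly in $u\ge0$. This is trivial for $\Omega=\{0\}$. For an interval, the average is positive and continuous in $u$, and it tends to $2/\pi$ as $u\to\infty$. Hence we can choose $\omega\in\Omega$ with

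$$\sum_k\theta_k|\cos(\omega u_k)|\ge c_\Omega .$$

Let $\sigma_k$ be the sign of $\cos(\omega u_k)$, and let $s=\tau/\{2\max(1,\max\Omega)\}$. Put

$$h(u)=\sum_k\sigma_k\theta_k\,\Lambda\Big(\frac{|u|-u_k}{s}\Big),\qquad R_\pm(u)=\varepsilon\Big[\Lambda\Big(\frac u\Delta\Big)+2\Lambda\Big(\frac us\Big)\pm h(u)\Big],$$

where $\varepsilon=\min\{V/5,\ B(1)/(3+B(1))\}$.

We first check that $R_\pm\in\mathcal R$. On $[0,\infty)$, the $k$th summand of $h$ vanishes outside $J_k$. By (A.2), $h$ is continuous, $|h(u)|\le B(|u|)$, and the variation of $h$ on $[0,\infty)$ is at most $2$. The other two terms of $R_\pm$ are supported in $[-1,1]$. Thus (A1) and (A2) hold. Also,

$$\mathcal Fh(\xi)=2s\,\mathcal F\Lambda(s\xi)\sum_k\sigma_k\theta_k\cos(\xi u_k), \tag{A.3}$$

so $|\mathcal Fh(\xi)|\le2s\,\mathcal F\Lambda(s\xi)$. The right side is the transform of $2\Lambda(\cdot/s)$. Therefore $2\Lambda(\cdot/s)\pm h$ are covariance functions, and so are $R_\pm$.

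Since $\Sigma[\Lambda(\cdot/\Delta)]=I$, we have $\Sigma[R_\pm]\succeq\varepsilon I$. Apply Lemma A.3 with $P=\varepsilon I$. As $h(0)=0$, (A.2) gives

$$d^2=8\sum_{i<j}h(t_j-t_i)^2\le8\sum_kN_k\theta_k^2\le8 .$$

Finally, $s\omega\le1/2$ implies $\mathcal F\Lambda(s\omega)\ge1/2$. By (A.3),

$$f_{R_+}(\omega)-f_{R_-}(\omega)=\frac{2\varepsilon}\pi\,\mathcal Fh(\omega)\ge\frac{2\varepsilon sc_\Omega}\pi\ge c\tau_0 .$$

Hence $\mathcal M(\omega)\ge c\tau_0^2$. ∎

**Proof of Corollary 3.** Theorems 1 and 2 and Lemma A.1(iii) give (3.3). It remains to determine when $\tau_*\to0$, given that $\rho$ is bounded.

Suppose that the number of lags in every open interval diverges. For fixed $\tau$, each $n_k\ge\rho^{-2}N_k$ then diverges, and $\Phi(\tau)\to0$ by dominated convergence. Thus $\tau_*\to0$.

Conversely, if $\tau_*\to0$, Lemma A.1(i) shows that eventually $\Phi(\tau)\le\tau_*/\tau$ for each fixed $\tau$. Every term of $\Phi(\tau)$ then tends to zero, so every $N_k\ge n_k$ diverges. Each open interval contains a slot of some width, which completes the proof. ∎

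**Proof of Theorem 4.** We first show that

$$\mathbb E[\check f_\tau(\omega)-f(\omega)]^2\le C\tau^2\log N\qquad\text{for all }\tau\in\mathcal T\text{ with }\tau\ge\tau_*. \tag{A.4}$$

Use Lemma A.2 with $b_k$ the indicator of $k\in\mathcal K$. Each group contributes at most $4$ to $\sum_{k\in\mathcal K}1/n_k$. Since $n_k\le N^2$, at most $1+2\log_2N$ groups are nonempty. This bounds the variance.

For the bias, we need $\sum_{k\notin\mathcal K}B_k\le C$. If $\tau=1$, this follows from the integrability of $B$. If $\tau_*\le\tau<1$, then $\Phi(\tau)\le1$. Since

$$B_k=\frac{1+n_kB_k}{n_k+1/B_k},$$

it suffices to bound $n_kB_k$ for $k\notin\mathcal K$. If $n_k<1$, then $n_kB_k\le B(0)$. Otherwise $k$ lies in some $G_l$ and is preceded there by $2^{l+2}$ retained indices $k'$. If we had $1/B_k\le2^{l+1}$, each of these would satisfy $n_{k'}+1/B_{k'}<2^{l+2}$, which would force $\Phi(\tau)>1$. Hence $1/B_k>2^{l+1}>n_k$, so $n_kB_k<1$. This proves (A.4).

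Suppress $\omega$, and put $d_j=|\check f_{2^{-j}}-f|$ and $e_j=|\tilde f_j-f|$. We claim that

$$e_j\le\max(d_j,\ e_{j-1}-\lambda2^{-j}).$$

This is clear if $\tilde f_j=\check f_{2^{-j}}$. If $\tilde f_j<\check f_{2^{-j}}$, then $\tilde f_j=\tilde f_{j-1}+\lambda2^{-j}$, so $\tilde f_j-f\le d_j$ and $f-\tilde f_j\le e_{j-1}-\lambda2^{-j}$. The remaining case is symmetric. As $e_0=d_0$, induction gives

$$e_j-\lambda2^{-j}\le\max_{0\le i\le j}(d_i-\lambda2^{-i}).$$

Let $j_*=\min\{j_N,\log_2(1/\tau_*)\}$. By Lemma A.1, $N^{-2}\le C\tau_*$, and so $2^{-j_*}\le C\tau_*$. The steps after $j_*$ move the estimate by at most $\lambda2^{-j_*}$ in total. Therefore

$$|\tilde f-f|\le C\lambda\tau_*+\max_{0\le j\le j_*}(d_j-\lambda2^{-j})_+ . \tag{A.5}$$

By (A.4) and Chebyshev's inequality, the last term is nonzero with probability at most $C(j_N+1)\lambda^{-2}\log N\le C(\log N)^{-2}$. This is the first assertion.

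Now let $X$ be Gaussian. A polynomial $Y$ of degree at most two in Gaussian variables satisfies $\|Y\|_p\le(p-1)\|Y\|_2$ for $p\ge2$ (hypercontractivity; see Janson (1997, Chap. 5)). With $p=4\log N$ and $j\le j_*$, (A.4) gives

$$\mathbb E(d_j-\lambda2^{-j})_+^2\le\frac{\mathbb Ed_j^p}{(\lambda2^{-j})^{p-2}}\le\lambda^24^{-j}\Big(\frac{Cp\sqrt{\log N}}\lambda\Big)^p\le\lambda^24^{-j}N^{-4},$$

provided that $N$ exceeds a constant $N_0$. Summing over $j$ and using (A.5) and $N^{-2}\le C\tau_*$ proves the second assertion for $N>N_0$. For $N\le N_0$ we have $\tau_*\ge c$, and the assertion follows directly from (A.4) and (A.5). ∎

For the next three proofs, $B$ is the power-law envelope of Section 3.4 and $\eta=\alpha/(2\alpha+1)$. We use the elementary bounds

$$\int_0^\infty\min\{B(u),y\}\,du\le Cy^{\alpha/(\alpha+1)},\qquad\tau\sum_{k\tau>x}B_k\le Cx^{-\alpha},\qquad x,y>0, \tag{A.6}$$

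and the fact that, for $Q\ge1$,

$$\tau\ge Q^{-\eta}\quad\text{implies}\quad(Q\tau)^{-\alpha/(\alpha+1)}+Q^{-\alpha}\le2\tau. \tag{A.7}$$

The following lemma gives the familiar lower bound for a record of length $T$. We include a proof because we need it for the class $\mathcal R$ and for arbitrary times.

**Lemma A.4.** *If the design lies in an interval of length $T\ge1$, then $\mathcal M(\omega)\ge cT^{-2\eta}$ for all $\omega\in\Omega$.*

**Proof.** Constants here may depend on $\Omega$. Let $M=T^{1/(2\alpha+1)}$ and $h(u)=M^{-\alpha-1}e^{-u^2/(2M^2)}\cos(\omega u)$. Then

$$\mathcal Fh(\xi)=\sqrt{\pi/2}\,M^{-\alpha}\big[e^{-M^2(\xi-\omega)^2/2}+e^{-M^2(\xi+\omega)^2/2}\big]\ge0 .$$

Also, $|h(u)|\le CB(|u|)$ and the variation of $h$ is at most $C$. Hence $R_1=\varepsilon\Lambda^2$ and $R_2=\varepsilon(\Lambda^2+h)$ belong to $\mathcal R$ for a small constant $\varepsilon>0$. Their spectral densities differ at $\omega$ by at least $cM^{-\alpha}=cT^{-\eta}$.

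The matrix $\Sigma_0=\Sigma[\Lambda^2]$ is positive definite because $q>0$. By Lemma A.3, it suffices to bound the Frobenius norm of $G=\Sigma_0^{-1/2}\Sigma[h]\Sigma_0^{-1/2}$ by a constant. From (A.1), $\mathcal Fh\le CM^{-\alpha}q$, so $0\preceq G\preceq CM^{-\alpha}I$.

To bound the trace, let $\mathbf e_\xi=(e^{i\xi t_j})_{j\le N}$. Let $\chi$ equal one on the given interval and decrease linearly to zero over a unit distance on either side. Put $g(t)=\chi(t)e^{i\xi t}$. Fourier inversion and the Cauchy–Schwarz inequality give, for $\mathbf z\in\mathbb C^N$,

$$|\mathbf z^*\mathbf e_\xi|^2=\Big|\sum_j\bar z_jg(t_j)\Big|^2\le\mathbf z^*\Sigma_0\mathbf z\cdot\frac1{2\pi}\int\frac{|\mathcal Fg|^2}q\le C\,\mathbf z^*\Sigma_0\mathbf z\int(|g|^2+|g'|^2).$$

Hence $\mathbf e_\xi^*\Sigma_0^{-1}\mathbf e_\xi\le CT(1+\xi^2)$, and

$$\operatorname{tr}G=\frac1{2\pi}\int\mathcal Fh(\xi)\,\mathbf e_\xi^*\Sigma_0^{-1}\mathbf e_\xi\,d\xi\le CTM^{-\alpha-1}.$$

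It follows that $\|G\|_F^2\le CM^{-\alpha}\operatorname{tr}G\le CTM^{-2\alpha-1}=C$. ∎

**Proof of Corollary 5.** Put $Q=N/\nu$ and $y=\max(Q^{-\eta},4\pi/\nu)$. By Theorem 1, (3.4) follows once $\tau_*\le Cy$. This is trivial if $y>1$. Otherwise, choose $\tau\in\mathcal T\cap[y,2y)$.

A pair with rounded lag $l\pi/\nu$ has its true lag in $((l-1)\pi/\nu,(l+1)\pi/\nu)$. Each slot contains this interval for at least $\tau\nu/\pi-3\ge\tau\nu/(4\pi)$ values of $l$. If $k\tau\le\zeta\pi Q$, these values lie in $[1,\zeta N]$. Every cell holds at most $C\nu$ times, so for such $k$,

$$n_k\ge c\,\nu^{-2}\cdot\tau\nu\cdot N=cQ\tau .$$

By (A.6) and (A.7),

$$\tau\Phi(\tau)\le C(Q\tau)^{-\alpha/(\alpha+1)}+CQ^{-\alpha}\le C\tau .$$

Lemma A.1(ii) now gives $\tau_*\le Cy$.

For the complete grid, $\Delta\ge1/\nu$. Theorem 2 and Lemma A.1(iv) give $\mathcal M_\Omega\ge c\nu^{-2}$, and Lemma A.4 with $T=\pi Q$ gives $\mathcal M_\Omega\ge cQ^{-2\eta}$. ∎

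**Proof of Corollary 6.** To treat both parts together, set $\beta=1$ and $p=1-e^{-\mu}$ in (i), and set $T=Q=N$ and $p=1$ in (ii). In both cases $Tp^2\ge cQ$ and $T\ge Q$. We may assume $Q\ge4$. Constants may depend on $\beta$.

We first prove the upper bounds. Select one time uniformly at random from each occupied cell, and let $\tilde n_k$ count the selected pairs with lag in $J_k$. Given the design, the mean of $\tilde n_k$ is at most $n_k$. By Jensen's inequality,

$$\mathbb E\Phi(\tau)\le\sum_k\mathbb E(\tilde n_k+1/B_k)^{-1}.$$

Unconditionally, the cells are independent. Each supplies a selected time with probability $p$, at a position with the $\operatorname{Beta}(\beta,\beta)$ law. The difference of two such positions has a density $g$ that lies between constant multiples of $(1-|x|)^{2\beta-1}$ on $(-1,1)$. Indeed, $g$ is even, continuous, and positive there, and for $x\ge1/2$ it is comparable to $\int_0^{1-x}\{y(1-x-y)\}^{\beta-1}dy$.

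Put $\gamma=\max(2\beta-1,\,1+1/\alpha)>1$. For $k\tau\le T/2$,

$$\mathbb E\tilde n_k=p^2\int_{J_k}\sum_{l=1}^{T-1}(T-l)\,g(u-l)\,du\ge cQ\tau\min(1,k\tau)^\gamma ,$$

as one sees by keeping only the positive integer $l$ nearest to $u$.

The variable $\tilde n_k$ is a sum of indicators indexed by pairs of cells, and the distance between the two cells takes at most two values. Each indicator shares a cell with at most six others and is independent of the rest. Thus $\operatorname{var}(\tilde n_k)\le7\,\mathbb E\tilde n_k$, and $\mathbb P(\tilde n_k<\frac12\mathbb E\tilde n_k)\le28/\mathbb E\tilde n_k$. Consequently,

$$\mathbb E(\tilde n_k+1/B_k)^{-1}\le\min\Big\{B_k,\ \frac{2+28B(0)}{\mathbb E\tilde n_k}\Big\}.$$

Comparing the sum with an integral, splitting the integral at $u=1$, and using (A.6), we obtain

$$\begin{aligned}\tau\,\mathbb E\Phi(\tau)&\le\int_0^\infty\min\Big\{B(u),\frac C{Q\tau\min(1,u)^\gamma}\Big\}du+CT^{-\alpha}\\&\le C\big[(Q\tau)^{-1/\gamma}+(Q\tau)^{-\alpha/(\alpha+1)}+Q^{-\alpha}\big].\end{aligned}$$

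Let $y=Q^{-1/(\gamma+1)}=\max(Q^{-\eta},Q^{-1/(2\beta)})$, and take $\tau\in\mathcal T\cap[y,2y)$. Then $(Q\tau)^{-1/\gamma}\le\tau$, and (A.7) shows that $\mathbb E\Phi(\tau)\le C$. By Lemma A.1(ii), $\mathbb E\tau_*\le Cy$. Theorem 1 now gives both upper bounds, since $y=Q^{-\eta}$ when $\beta=1$.

We next prove the lower bounds. In (ii), Lemma A.4 gives the first term. For $x\le1$,

$$\mathbb P(\Delta<x)\le N\int_0^xg(u-1)\,du\le CNx^{2\beta},$$

so Theorem 2 and Lemma A.1(iv) give the second term.

In (i), Lemma A.4 settles the case $\mu\ge1$. If $\mu<1$, let $M=\lceil Q^{1/(2\alpha+1)}\rceil$ and $a\ge1$. The expected number of pairs with lag at most $M$ is at most $\mu^2TM=QM$. With probability at least $1-1/a$, there are at most $aQM$ such pairs. On that event, the Cauchy–Schwarz inequality applied to the first $K=M/\tau$ terms of $\Psi$ gives

$$\Psi(\tau)\ge\frac{K^2}{aQM+K/B(M)}.$$

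The right side exceeds one when $\tau<\min\{(M/(2aQ))^{1/2},\ MB(M)/2\}$. Hence $\tau_0\ge ca^{-1/2}Q^{-\eta}$ on that event, and Theorem 2 completes the proof. ∎

We return to a general envelope $B$.

**Lemma A.5.** (i) *For every $R\in\mathcal R$, $\Sigma[R]\preceq CW$.*

(ii) *With $c_0=\min\{B(1),V\}/2$, there is an $R_0\in\mathcal R$ such that $\Sigma[R_0]=c_0W/D$.*

**Proof.** (i) Put $s=2^{-\ell}$. By (A.1),

$$\mathcal Fr_\ell(\xi)=\sum_{j=0}^\ell2^{-j}q(2^{-j}\xi)\ge c\sum_{j=0}^\ell\frac{2^j}{4^j+\xi^2}\ge\frac c{(1+|\xi|)(1+s|\xi|)}. \tag{A.8}$$

For the last inequality, keep the term $j=0$ if $|\xi|\le1$, the term $j=\ell$ if $|\xi|\ge2^\ell$, and the term with $2^j\le|\xi|<2^{j+1}$ otherwise.

Let $\bar R(u)=s^{-1}\int_{-s/2}^{s/2}R(u+v)\,dv$. By (A1), (A2), and integration by parts, $|\mathcal FR(\xi)|\le\min(2\int_0^\infty B,\ 2V/|\xi|)$. Hence, by (A.8),

$$|\mathcal F\bar R(\xi)|=|\mathcal FR(\xi)|\,\Big|\frac{\sin(s\xi/2)}{s\xi/2}\Big|\le C\,\mathcal Fr_\ell(\xi).$$

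Fourier inversion gives $\Sigma[\bar R]\preceq C\Sigma[r_\ell]$.

Next, $|R(u)-\bar R(u)|$ is at most the variation of $R$ on $(u-s/2,u+s/2)$. For fixed $i$, the intervals of this form centered at $t_j-t_i$, $1\le j\le N$, cover each point at most $\rho_\ell$ times. The absolute row sums of the symmetric matrix $\Sigma[R-\bar R]$ are therefore at most $2V\rho_\ell$. Thus $\Sigma[R-\bar R]\preceq2V\rho_\ell I$, and (i) follows by addition.

(ii) Take $R_0=(c_0/D)\{r_\ell+\rho_\ell\Lambda(\cdot/\Delta)\}$. This is a covariance function with the required matrix. It vanishes outside $[-1,1]$ and is nonincreasing on $[0,1]$. Since $R_0(0)=c_0(D+1)/D\le2c_0$, it satisfies (A1) and (A2). ∎

**Proof of Theorem 7.** Write $m=m(\omega)$, which is finite by (A1). Since $\mathcal R$ is convex, the set

$$\mathcal D=\big\{\big(f_{R_1}(\omega)-f_{R_2}(\omega),\ W^{-1/2}\Sigma[R_1-R_2]W^{-1/2}\big):R_1,R_2\in\mathcal R\big\}$$

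is convex and symmetric about the origin. Scaling toward the origin shows that $x\le m\max(1,\|H\|_F)$ for all $(x,H)\in\mathcal D$.

The minimax theorem (Sion (1958)) applies to a continuous function that is affine in each argument, on a product of convex sets one of which is compact. With $G$ ranging over symmetric matrices, it gives

$$\min_{\|G\|_F\le m}\ \sup_{(x,H)\in\mathcal D}\{x-\operatorname{tr}(GH)\}=\sup_{(x,H)\in\mathcal D}\{x-m\|H\|_F\}\le m .$$

Let $G$ be a minimizer and put $A=W^{-1/2}GW^{-1/2}$. Because $\mathcal D$ is symmetric and $0\in\mathcal R$, we have $|\operatorname{tr}(A\Sigma[R])-f_R(\omega)|\le m$ for all $R\in\mathcal R$. Also $\operatorname{tr}(AWAW)=\|G\|_F^2\le m^2$. The minimum of (4.1) is therefore at most $2m^2$.

The first term of (4.1) bounds the squared bias of $f^\dagger(\omega)$. Its variance is $2\operatorname{tr}\{(A_\omega\Sigma[R])^2\}$, which by Lemma A.5(i) is at most $C\operatorname{tr}(A_\omega WA_\omega W)$. This proves the upper bound.

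For the lower bound, take any $R_1,R_2$ admitted in the definition of $m$. With $R_0$ from Lemma A.5(ii), put

$$R_i'=\frac{R_0}2+\frac{R_i}{2D},\qquad i=1,2.$$

These functions lie in $\mathcal R$, because $\mathcal R$ is convex and contains zero, and $D\ge1$. Their matrices dominate $P=c_0W/(2D)$, and

$$\|P^{-1/2}\Sigma[R_1'-R_2']P^{-1/2}\|_F\le1/c_0 .$$

Lemma A.3 gives $\mathcal M(\omega)\ge cD^{-2}[f_{R_1}(\omega)-f_{R_2}(\omega)]^2$. Taking the supremum over $R_1$ and $R_2$ completes the proof. ∎
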